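# Transient Costs of Polyhedral Dynamic Programs without Controllability

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A planner who faces a long horizon will often steer the system to a good steady state and leave it there. Flynn [7, 8] calls such a rule a *steady state policy* (SSP). He judges it by its *opportunity cost*, the asymptotic excess of its $N$-stage cost over the optimal cost $V_*^N(s)$. Suppose the target comes from a Lagrangian saddle-point and is accessible from the initial state $s$. Then the opportunity cost is finite, and

$$V_*^N(s)=Ng(s)+O(1),\tag{1.1}$$

where $g(s)$ is the optimal average cost.

Accessibility can fail when some decisions are irreversible. Consider clearing a backlog with capacity that must be paid for forever once it is installed. Capacity $\varepsilon$ leads to a total cost of order $1/\varepsilon+N\varepsilon$, and the remainder in (1.1) has order $\sqrt N$. This paper asks how large the remainder can be in general.

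We treat programs in which the states and the feasible state-action pairs form polytopes, every state has an action, the transitions are affine, and the cost is convex and Lipschitz. We assume no controllability, accessibility, or strict convexity. The answer depends on the oscillations that cannot be damped without an irreversible decision. Let $d$ be their number of independent irrational frequencies and $r$ the size of their largest Jordan block (Section 3). We prove that $g(s)$ exists and that $R_N=V_*^N(s)-Ng(s)$ behaves as follows.

(i) If $d=0$ and $r=1$, then $R_N=O(\sqrt N)$, and this is best possible. The case includes all programs in which the system can stay at any state.

(ii) If $d\ge1$, then under a Diophantine condition that holds for almost all frequencies,

$$R_N=O\big(N^{(rd+2)/(rd+4)+\varepsilon}\big)\qquad\text{for every }\varepsilon>0.$$

The exponent is best possible for every $d\ge1$ and $r\ge1$.

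(iii) If the constraints and transitions have rational coefficients, then $R_N=O(N^\alpha)$ for some $\alpha<1$. No single $\alpha<1$ serves for all rational programs. With real coefficients, $R_N/N$ can tend to zero arbitrarily slowly.

One case is not settled exactly. For $d=0$ and $r\ge2$, we show only that the worst exponent lies between $1/2$ and $2/3$.

The upper bounds come from a way of accelerating any path. Small time-shifted copies of its irreversible decisions are carried out in parallel, so that a transition of any length is nearly completed in $T$ stages.

Bounded remainders are classical for growth models [9] and for finite Markov decision processes [4]. Related estimates in model predictive control rest on controllability and dissipativity [10]. When the average cost depends on the initial state, Renault [13] gives conditions for its existence and Borkar, Gaitsgory, and Shvartsman [3] give linear programming representations. Our concern is the rate of convergence. Sun and Yuan [14] obtain exponential turnpike estimates for linear-convex problems whose steady state depends on the initial state. Fractional powers are familiar from two-player stochastic games [2], and arithmetic obstacles from reachability in linear systems [6].

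Section 2 gives the model, Section 3 defines $d$ and $r$, and Section 4 states the upper bounds. Sections 5 and 6 prove them. Section 7 supplies the matching examples.

## 2. THE MODEL

A *polyhedral program* has four components:

* a nonempty polytope $S$ of states;
* a polytope $D$ of feasible pairs $(a,s)$, whose projection on the states is all of $S$;
* an affine transition map $\psi:D\to S$;
* a convex Lipschitz cost $c:D\to\mathbb R$.

Choosing $a$ at $s$ costs $c(a,s)$ and leads to $\psi(a,s)$. As in [8], every state has an action. We do not cover models in which the states that admit an infinite path fail to form a polytope.

Let $V_\pi^N(s)$ be the total cost of a policy $\pi$ over stages $0,\dots,N-1$, and let $V_*^N(s)$ be its minimum. A state $s$ is *steady* if $\psi(a,s)=s$ for some feasible $a$. An SSP reaches a steady state, its *target*, in finitely many stages and stays there.

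We shall often split a system into parts and operate them separately. For this purpose, introduce the cones

$$\mathcal S=\{\mu(1,s):\mu\ge0,\ s\in S\},\qquad \mathcal D=\{\mu(1,a,s):\mu\ge0,\ (a,s)\in D\}.$$

Call the first coordinate the *mass*. On these cones it is comparable to the Euclidean norm $|\cdot|$. Define linear maps by $A(1,a,s)=(1,s)$ and $B(1,a,s)=(1,\psi(a,s))$. They preserve mass, and

$$A\mathcal D=\mathcal S,\qquad B\mathcal D\subset\mathcal S.\tag{2.1}$$

Extend $c$ to $\mathcal D$ by positive homogeneity. The extension is subadditive and Lipschitz.

A *chain* is a sequence with $Au_{t+1}=Bu_t$. A *path* is a chain $u_0,u_1,\dots$ in $\mathcal D$, and it starts at $Au_0$. Policies correspond to paths of mass one. Sums of paths are paths, and by (2.1) a path starts at every point of $\mathcal S$.

The letter $C$ and the constants implied by $O(\cdot)$ may depend on the program and on a fixed initial or reference state. They do not depend on the path or on the integers $m,T,H,N$.

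## 3. STEADY STATES AND NEUTRAL MODES

Nothing in this section depends on the cost.

### 3.1. *The Steady Face*

Let $\mathcal E=\{u\in\mathcal D:Au=Bu\}$. This cone contains the limit points of the time averages of any path, so it is nonzero. Let $F$ be the smallest face of $\mathcal D$ containing $\mathcal E$. Fix $e^*$ in the relative interior $\operatorname{ri}\mathcal E$; then $e^*\in\operatorname{ri}F$.

Let $L$ be the linear space of vectors that occur in two-sided infinite chains in $\operatorname{span}F$. Then $\mathcal E\subset L$ and $AL=BL$. Put $X=AL$.

Each linear inequality defining $\mathcal D$ either is strict at $e^*$ or holds with equality on $F$, and hence on $L$. Therefore

$$v+C\operatorname{dist}(v,\mathcal D)\,e^*\in\mathcal D,\qquad\text{for }v\in\mathcal D+L.\tag{3.1}$$

### 3.2. *Neutral Modes*

Choose a linear map $K:X\to L$ with $AK=I$, and put $\Phi=BK$. Chains in $L$ describe the linear control system

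$$x'=\Phi x+y,\qquad y\in B(L\cap\ker A).$$

Changing $K$ amounts to state feedback. By pole assignment [15], we may take $\Phi$ nilpotent on the controllable subspace $X_c$. The map induced on $X/X_c$ does not depend on $K$.

Let $\Omega$ be the set of eigenvalues of $\Phi$ of modulus one, the *neutral modes*. Conservation of mass gives $1\in\Omega$. Define

* $d$ as the rank of the multiplicative group $\Gamma$ generated by $\Omega$;
* $r$ as the largest size of a Jordan block of $\Phi$ with eigenvalue in $\Omega$.

For $\omega\in\Omega$, let $P_\omega$ be the spectral projection of $\Phi$ on the complexification of $X$. It annihilates $X_c$, so

$$P_\omega Bu=\Phi P_\omega Au,\qquad\text{for }u\in L.\tag{3.2}$$

### 3.3. *Boundary States*

For $s\in\operatorname{ri}S$, we use $\Omega,d,r$ as just defined. For other $s$, we first discard the part of the program that cannot be reached.

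Let $S_0$ be the smallest face of $S$ containing $s$. Let $D_i$ consist of the pairs in $D$ whose state lies in $S_i$, and let $S_{i+1}$ be the smallest face containing $\psi(D_i)$. Every policy started at $s$ is in $S_i$ at stage $i$. Some policy is in $\operatorname{ri}S_i$ at each stage $i$, because $\operatorname{ri}D_i$ projects onto $\operatorname{ri}S_i$ and is mapped by $\psi$ into $\operatorname{ri}S_{i+1}$.

There are finitely many faces. Let $S_{i+p}=S_i$ be the first repetition. Grouping $p$ stages into one gives a polyhedral program on $S_i$, the *reduced program* at $s$. For a boundary state, $\Omega,d,r$ always refer to this program.

### 3.4. *Small Divisors*

Write $\Gamma$ as the product of a finite group $\Gamma_0$ of roots of unity and a free group with generators $\xi_1,\dots,\xi_d$. Put $\xi^k=\prod_j\xi_j^{k_j}$. For $m\ge1$, define

$$\Lambda_m=\{\eta\xi^k:\eta\in\Gamma_0,\ \max_j|k_j|\le m\},\qquad 
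Q_m=\sum_{\lambda\in\Lambda_m}\Big(1+\sum_{\omega\in\Omega,\ \omega\ne\lambda}|\lambda-\omega|^{-r}\Big).$$

When $d\ge1$, say that the frequencies have *type* $\tau$ if $|\lambda-1|\ge C^{-1}m^{-\tau}$ for all $m$ and all $\lambda\in\Lambda_m\setminus\{1\}$. The points of $\Lambda_m\cup\Omega$ are then $C^{-1}m^{-\tau}$-separated, and their number has order $m^d$. Thus $\tau\ge d$. Ordering the points by their distance from each $\omega$ gives

$$Q_m\le Cm^{r\tau}\log 2m.\tag{3.3}$$

Call the frequencies *typical* if they have type $\tau$ for every $\tau>d$. By the Borel–Cantelli lemma, almost all $(\xi_1,\dots,\xi_d)$ are typical.

The following is a standard positive kernel of Fejér–Jackson type.

**LEMMA 3.1.** *For each $m$ there are numbers $\hat h_\lambda=\hat h_{\bar\lambda}\in[0,1]$, vanishing outside $\Lambda_m$, such that $h_j=\sum_\lambda\hat h_\lambda\lambda^{-j}$ satisfies the following.*

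(a) *$\hat h_1=1$, and $1-\hat h_\omega\le Cm^{-2}$ for $\omega\in\Omega$.*

(b) *$0\le h_j\le Q_m$ for all integers $j$.*

(c) *The sum of $h_j$ over any $N$ consecutive integers is $N+O(Q_m)$.*

*Proof.* Take $b_i$ proportional to $\max\{0,m/2-|i|\}$, with $\sum b_i^2=1$. Put $\kappa_k=\sum_i b_ib_{i+k}$. Then

$$1-\kappa_k=\tfrac12\sum_i(b_i-b_{i+k})^2\le Ck^2/m^2,$$

and $\sum_k\kappa_kz^k=|\sum_i b_iz^i|^2\ge0$ for $|z|=1$. Set $\hat h_{\eta\xi^k}=\prod_j\kappa_{k_j}$. Since $\sum_{\eta\in\Gamma_0}\eta^{-j}\ge0$, parts (a) and (b) follow. For (c), sum the geometric series belonging to each $\lambda\ne1$. ∎

## 4. BOUNDS ON THE $N$-STAGE COSTS

Let $\iota=0$ if $r=1$, and $\iota=1$ otherwise. Define

$$\delta(m,T)=m^{-2}+Q_m/T+\iota T^{-1/2},\qquad \delta(T)=\inf_{m\ge1}\delta(m,T).\tag{4.1}$$

Then $\delta(T)>0$, and $\delta(T)\to0$ as $T\to\infty$.

**THEOREM 4.1.** *In a polyhedral program, $g(s)=\lim_N V_*^N(s)/N$ exists for every $s\in S$. Moreover:*

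(a) *For each $T\ge1$, there is a policy $\pi$ with*

$$V_\pi^N(s)\le Ng(s)+C\,[\,T+N\delta(T)\,],\qquad\text{for all }N\ge1.$$

(b) *For all $N\ge1$,*

$$V_*^N(s)\ge Ng(s)-C\sum_{i\ge0,\ 2^i\le N}2^i\delta(2^i).$$

Part (a) describes a trade-off. A planner who allows order $T$ stages for guidance need give up only order $\delta(T)$ per stage afterwards. The theorem is proved in Section 6.

**COROLLARY 4.1.** *In a polyhedral program, $R_N=V_*^N(s)-Ng(s)$ satisfies the following.*

(a) *If $d=0$ and $r=1$, then $-C\log 2N\le R_N\le C\sqrt N$.*

(b) *If $d=0$ and $r\ge2$, then $|R_N|\le CN^{2/3}$.*

(c) *If $d\ge1$ and the frequencies have type $\tau$, then*

$$|R_N|\le CN^{(r\tau+2)/(r\tau+4)}\log 2N.$$

(d) *If $D$ and $\psi$ have rational coefficients, there is an $\alpha<1$, depending only on them, such that $R_N=O(N^\alpha)$ for every $s$ and every convex Lipschitz cost.*

*Proof.* If $d=0$, then $Q_m$ is constant. Thus $\delta(T)$ is $O(1/T)$ in (a) and $O(T^{-1/2})$ in (b). Apply Theorem 4.1 with $T=\lceil N^{1/2}\rceil$ and $T=\lceil N^{2/3}\rceil$, respectively.

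For (c), use (3.3) with $m=\lceil T^{1/(r\tau+2)}\rceil$ to get

$$\delta(T)\le CT^{-2/(r\tau+2)}\log2T.$$

The last term of (4.1) is absorbed here, because $r\ge2$ implies $r\tau\ge2$. Now take $T=\lceil N^{(r\tau+2)/(r\tau+4)}\rceil$. The bound from Theorem 4.1(b) has smaller order.

In (d), the reduced program and the spaces $L,X,X_c$ are rational, so the $\xi_j$ are algebraic. Baker's theorem [1, Theorem 3.1] implies that, for multiplicatively independent algebraic numbers, there is a $\tau$ with

$$|\xi^k-1|\ge(2\max_j|k_j|)^{-\tau},\qquad\text{for integer vectors }k\ne0.$$

If $q=|\Gamma_0|$, then $|\eta\xi^k-1|\ge|\xi^{qk}-1|/q$. So when $d\ge1$ the frequencies have finite type, and in every case one of (a)–(c) applies. Only finitely many reduced programs occur. ∎

The next consequence is also proved in Section 6.

**COROLLARY 4.2.** *Suppose every state of a polyhedral program is steady. Then Corollary 4.1(a) applies at every $s$. For each $T\ge1$, some SSP reaches its target from $s$ within $T+C$ stages and thereafter costs at most $g(s)+C/T$ per stage.*

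**EXAMPLE 4.1.** Let $(x,y)\in[0,1]^2$ represent backlog and capacity. Allow any move with $x'\ge x-y$ and $y'\ge y$, at cost $x+y$. Every state is steady, and $g(1,0)=0$.

Put $V=V_*^N(1,0)$. Along an optimal path, $y\le2V/N$ during the first half of the horizon. Hence $x\ge1/2$ for at least $\min\{N/2,N/(4V)\}$ stages, and $V\ge\min\{N/4,\sqrt{N/8}\}$. Thus the upper bound $C\sqrt N$ cannot be improved.

## 5. APPROXIMATE PATHS

The first lemma says that the total amount of irreversible activity along a path is bounded.

**LEMMA 5.1.** *Every path of mass one can be written as $u_t=y_t+w_t$, where*

$$y_t\in L,\qquad w_t\in\mathcal D,\qquad \sum_{t\ge0}|w_t|\le C.$$

*Proof.* The cone $\mathcal K=(B-A)\mathcal D$ is polyhedral. Choose a linear functional $\ell$ that is nonnegative on $\mathcal K$ and vanishes there only on $\mathcal K\cap(-\mathcal K)$.

If $u\in\mathcal D$ and $\ell((B-A)u)=0$, then $u+u'\in\mathcal E$ for some $u'\in\mathcal D$, so $u\in F$. Thus $\ell\circ(B-A)$ is positive on each of the finitely many generators of $\mathcal D$ outside $F$. It follows that $\operatorname{dist}(u,F)\le C\ell((B-A)u)$ on $\mathcal D$. Along a path the right side telescopes, so

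$$\sum_t\operatorname{dist}(u_t,F)\le C.$$

Let $L_k$ be the space of middle terms of chains of length $2k+1$ in $\operatorname{span}F$. These spaces decrease, and their intersection is $L$. Indeed, for a vector in the intersection, the successors that can be continued for $k$ steps form nonempty decreasing affine spaces. These stabilize, so some successor can be continued arbitrarily far. Repeat this choice, and do the same backward. Hence $L_k=L$ for some $k$.

The distance to the solution space of a fixed linear system is at most a constant times the residual. So for $t\ge k$,

$$\operatorname{dist}(u_t,L)\le C\sum_{|j-t|\le k}\operatorname{dist}(u_j,F).$$

Therefore $\sum_t\operatorname{dist}(u_t,L)\le C$.

By Carathéodory's theorem, $u_t$ is congruent modulo $L$ to a nonnegative combination of generators of $\mathcal D$ that are independent modulo $L$. Its coefficients are $O(\operatorname{dist}(u_t,L))$. Take this combination as $w_t$. ∎

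Next we measure the cost of correcting errors in the transition equation. Fix $T$. For $f=(f_0,\dots,f_{T-1})$ in the complexification of $X$, define the seminorm

$$\|f\|_*=\inf_{\zeta_0,\dots,\zeta_T}\Big\{\max_{t\le T}|\zeta_t|+\sum_{t<T}|f_t-\zeta_{t+1}+\Phi\zeta_t|\Big\}.$$

It has three properties that we need:

$$\|f\|_*\le\sum_{t<T}|f_t|,\tag{5.1}$$

$$\|(\lambda-\Phi)\zeta\|_*\le\max_{t\le T}|\zeta_t|+\sum_{t<T}|\zeta_{t+1}-\lambda\zeta_t|,\tag{5.2}$$

$$\|f\|_*\le C\max_{t<T}|f_t|+\sum_{\omega\in\Omega}\|P_\omega f\|_*.\tag{5.3}$$

The first two follow from the definition. For (5.3), solve $\zeta_{t+1}=\Phi\zeta_t+f_t$ forward from $\zeta_0=0$ on the stable subspace of $\Phi$, and backward from $\zeta_T=0$ on the unstable subspace.

**LEMMA 5.2.** *Let $\delta>0$. Suppose $v_t\in\mathcal D+L$ and $\operatorname{dist}(v_t,\mathcal D)\le\delta$ for all $t\ge0$. Suppose $Bv_t-Av_{t+1}$ vanishes for $t\ge T$ and equals $b_t+f_t$ for $t<T$, where*

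$$b_t\in\mathcal S,\qquad f_t\in X,\qquad \sum_{t<T}|b_t|+\|f\|_*\le\delta.$$

*Then there is a path $v'$ with $|v'_t-v_t|\le C\delta$ for all $t$. From stage $T$ on, it is the sum of a path $v_t+C_1\delta e^*$, with $C_1$ constant, and a path of mass $O(\delta)$.*

*Proof.* Choose a real sequence $\zeta$ for which the expression defining $\|f\|_*$ is at most $2\delta$. Reset $\zeta_t=0$ for $t\ge T$. The residuals $f'_t=f_t-\zeta_{t+1}+\Phi\zeta_t$ then satisfy $\sum_{t<T}|f'_t|\le4\delta$. Put

$$\tilde v_t=v_t+K\zeta_t+C_1\Big(\delta+\sum_{t\le j<T}|f'_j|\Big)e^*.$$

For large $C_1$, (3.1) gives $\tilde v_t\in\mathcal D$. For $t<T$,

$$B\tilde v_t-A\tilde v_{t+1}=b_t+A\big(Kf'_t+C_1|f'_t|e^*\big).$$

By (3.1) again, this surplus belongs to $\mathcal S$. The surpluses have total mass $O(\delta)$ and vanish for $t\ge T$.

Using (2.1), set $o_0=0$ and choose $o_{t+1}\in\mathcal D$ with

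$$Ao_{t+1}=Bo_t+B\tilde v_t-A\tilde v_{t+1}.$$

Then $o_t$ has mass $O(\delta)$, and $v'=\tilde v+o$ is the required path. ∎

## 6. FAST GUIDANCE RULES

The next theorem is the main step. Any average cost that a path attains over a late, long interval can be approached after $T$ stages and then maintained forever.

**THEOREM 6.1.** *Consider a polyhedral program, with $\Omega,d,r$ as in Section 3.2, and fix $s^\circ\in\operatorname{ri}S$. Let $u$ be a path of mass one starting at any state $s_0$. Let $H\ge T\ge1$ and $\delta=\delta(m,T)\le1$. Put*

$$I=\{T+1,\dots,T+H\},\qquad \bar c=\frac1H\sum_{j\in I}c(u_j).$$

*For some $\theta\in[0,1)$ there is a path $u'$ of mass one, starting at $(1-\theta)s_0+\theta s^\circ$, with the following properties.*

(a) *$\sum_{t<N}c(u'_t)\le N(\bar c+C\delta)+CT$ for all $N$.*

(b) *From stage $T$ on, $u'$ is the sum of two paths. The first is a trigonometric polynomial in $t$ with frequencies in $\Lambda_m$. The second has mass $O(\delta)$, and (a) remains true if it is replaced by any other path with the same starting point.*

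The construction passes gradually from $u$ to a target path $e$. Such mixing does not perform the irreversible decisions that lead from one to the other. These are supplied by an extra term $q_t$, whose role resembles that of the transient variables in the multichain linear program of Hordijk and Kallenberg [12]. The kernel $h$ schedules the decisions at nearly their original phases.

*Proof.* Write $Q=Q_m$, so that $Q\le T\le H$. Decompose $u=y+w$ by Lemma 5.1. Then $y_t$ is bounded, and

$$\rho_t:=Ay_{t+1}-By_t=Bw_t-Aw_{t+1}\in X,\qquad \sum_t|\rho_t|\le C.\tag{6.1}$$

*Step 1. The target.* For $|\lambda|=1$, let $Y_\lambda=H^{-1}\sum_{j\in I}\lambda^{-j}y_j$. Then

$$(\lambda A-B)Y_\lambda=\frac1H\Big(\sum_{j\in I}\lambda^{-j}\rho_j+\lambda^{-T}Ay_{T+1}-\lambda^{-T-H}Ay_{T+H+1}\Big)=O(1/H).$$

We move $Y_\lambda$ to a vector $E_\lambda$ in the complexification of $L$ with $(\lambda A-B)E_\lambda=0$. For the finitely many $\lambda\in\Omega$, use orthogonal projection on this kernel. The change is $O(1/H)$. For $\lambda\notin\Omega$, set

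$$E_\lambda=Y_\lambda-K(\lambda-\Phi)^{-1}(\lambda A-B)Y_\lambda.$$

The change is at most $CH^{-1}\sum_{\omega\in\Omega}|\lambda-\omega|^{-r}$.

Define

$$e_t=\sum_\lambda\hat h_\lambda\lambda^tE_\lambda,\qquad e_t^+=\frac1H\sum_{j\in I}h_{j-t}u_j.$$

The sequence $e$ is a real chain in $L$. By Lemma 3.1, $e_t^+$ lies in $\mathcal D$ and has mass $1+O(Q/H)$. Also

$$\sum_\lambda\hat h_\lambda\lambda^tY_\lambda=e_t^+-\frac1H\sum_{j\in I}h_{j-t}w_j.$$

Consequently,

$$|e_t-e_t^+|\le CQ/H\le C\delta,\qquad |e_t|\le C.\tag{6.2}$$

*Step 2. The transition.* Let $\phi_j$ be the fraction of the elements of $I$ that exceed $j$. Thus $\phi_j=1$ for $j\le T$. The difference $\phi_{j-1}-\phi_j$ equals $1/H$ on $I$ and zero elsewhere. Put

$$q_t=\frac1T\sum_{j>t}\phi_jh_{j-t}w_j\in\mathcal D,\qquad\text{so that}\quad |q_t|\le CQ/T.$$

Define

$$v_t=\Big(1-\frac tT\Big)u_t+\frac tT e_t+q_t\quad(t<T),\qquad v_t=e_t\quad(t\ge T).$$

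Then $v_t\in\mathcal D+L$, and (6.2) gives $\operatorname{dist}(v_t,\mathcal D)\le C\delta$.

Shifting the summation index in $q_{t+1}$ shows that $Bv_t-Av_{t+1}=b_t+f_t$ for $t<T$, where

$$b_t=\frac1T\Big(Aw_{t+1}+\sum_{j>t}(\phi_j-\phi_{j+1})h_{j-t}Aw_{j+1}\Big)+\mathbf 1_{\{t=T-1\}}Aq_T,$$

$$f_t=\frac1T\Big(A(y_{t+1}-e_{t+1})+\sum_{j>t}\phi_jh_{j-t}\rho_j\Big).\tag{6.3}$$

Here $b_t\in\mathcal S$ and $\sum_t|b_t|\le CQ/T$. Also $f_t\in X$ and $|f_t|\le CQ/T$. In view of (5.3), Lemma 5.2 will apply, with $C\delta$ in place of $\delta$, once we prove

$$\|P_\omega f\|_*\le C\delta,\qquad\text{for }\omega\in\Omega.\tag{6.4}$$

*Step 3. The neutral modes.* Fix $\omega\in\Omega$ and put

$$z_t=P_\omega Ay_t,\qquad \gamma_t=P_\omega\rho_t,\qquad \bar z=\frac1H\sum_{j\in I}\omega^{-j}z_j.$$

By (3.2) and (6.1),

$$z_{t+1}=\Phi z_t+\gamma_t,\qquad |z_t|\le C,\qquad\sum_t|\gamma_t|\le C.\tag{6.5}$$

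Equation (3.2) also gives $(\lambda-\Phi)P_\omega AE_\lambda=0$. Hence $P_\omega AE_\lambda=0$ for $\lambda\ne\omega$, and

$$P_\omega Ae_t=\hat h_\omega\omega^tP_\omega AE_\omega=\omega^t\bar z+O(m^{-2}+H^{-1}).\tag{6.6}$$

For $0\le t\le T$, introduce the finite sums

$$G_t^\lambda=\sum_{j>t}\phi_j\lambda^{t-j}\gamma_j,\qquad Z_t=\sum_{j>t}\phi_j\omega^{t-j}z_j.$$

We have $|G_t^\lambda|\le C$. For $t<T$,

$$G_{t+1}^\lambda-\lambda G_t^\lambda=-\gamma_{t+1},\qquad Z_{t+1}-\omega Z_t=-z_{t+1}.\tag{6.7}$$

Substitute $\gamma_j=z_{j+1}-\omega z_j-(\Phi-\omega)z_j$ and sum by parts to get

$$G_t^\omega=\omega^{t+1}\bar z-z_{t+1}-(\Phi-\omega)Z_t,\qquad\text{for }t<T.\tag{6.8}$$

By (6.8) and (6.7), $(\Phi-\omega)Z_t$ is bounded for $0\le t\le T$. Equations (6.3) and (6.8) give

$$\begin{aligned}
TP_\omega f_t={}&\big[\omega^{t+1}\bar z-P_\omega Ae_{t+1}+(\hat h_\omega-1)G_t^\omega\big]\\
&+\sum_{\lambda\ne\omega}\hat h_\lambda G_t^\lambda-(\Phi-\omega)Z_t.
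\end{aligned}\tag{6.9}$$

We estimate the seminorms of these three terms.

The bracket is $O(\delta)$, by (6.6) and Lemma 3.1(a). By (5.1), its seminorm is $O(T\delta)$.

For $\lambda\ne\omega$, apply (5.2) to $\zeta_t=(\lambda-\Phi)^{-1}G_t^\lambda$, the inverse being taken on the range of $P_\omega$. By (6.5) and (6.7),

$$\|G^\lambda\|_*\le C|\lambda-\omega|^{-r}.$$

The sum in (6.9) therefore has seminorm $O(Q)$.

The last term vanishes on Jordan blocks of size one. Consider a block of size $k\ge2$, with basis $\nu_1,\dots,\nu_k$ satisfying $(\Phi-\omega)\nu_1=0$ and $(\Phi-\omega)\nu_{i+1}=\nu_i$. Denote coordinates by superscripts. The component of $(\Phi-\omega)Z_t$ in this block is $\sum_{i<k}Z_t^{i+1}\nu_i$, and its coordinates are bounded.

Write $\sim$ between two sequences whose difference has seminorm $O(1)$. For a bounded scalar sequence $a_t$ and $i<k$, the choice $\zeta_t=a_t\nu_{i+1}$ shows that

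$$a_t\nu_i\sim(a_{t+1}-\omega a_t)\nu_{i+1}.$$

By (6.7), (6.5), and (5.1), it follows that

$$Z_t^{i+1}\nu_i\sim-z_{t+1}^{i+1}\nu_{i+1}\sim\cdots\sim-z_{t+1}^k\nu_k.$$

The last two coordinates of (6.5) yield

$$z_{t+1}^{k-1}\,\overline{z_{t+1}^k}-z_t^{k-1}\,\overline{z_t^k}=\bar\omega|z_t^k|^2+O(|\gamma_t|).$$

Summing gives $\sum_t|z_t^k|^2\le C$, so $\sum_{t<T}|z_{t+1}^k|\le C\sqrt T$. The last term of (6.9) thus has seminorm $O(\iota\sqrt T)$.

Dividing the three estimates by $T$ proves (6.4).

*Step 4. The initial state and the cost.* Let $v'$ be the path given by Lemma 5.2. Since $v_0=u_0+q_0$, we have $Av'_0=(1,s_0)+O(\delta)$. Because $(1,s^\circ)\in\operatorname{ri}\mathcal S$, for a large constant $C_2$ the vector

$$(1,s_0)+C_2\delta(1,s^\circ)-Av'_0$$

belongs to $\mathcal S$. Its mass is $O(\delta)$. Add to $v'$ any path starting there, and divide by $1+C_2\delta$. The result $u'$ has mass one, starts as required, and has the decomposition in (b).

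Whichever small path is used in that decomposition, (6.2) gives $|u'_t-e_t^+|\le C\delta$ for $t\ge T$. Since $c$ is Lipschitz, positively homogeneous, and subadditive,

$$c(u'_t)\le\frac1H\sum_{j\in I}h_{j-t}c(u_j)+C\delta,\qquad\text{for }t\ge T.$$

Sum over $T\le t<N$, using Lemma 3.1(c) and $Q\le T$. The first $T$ stages cost $O(T)$. This proves (a). ∎

*Proof of Theorem 4.1.* First let $s\in\operatorname{ri}S$, and take $s_0=s^\circ=s$. Choose $m$ with $\delta(m,T)\le2\delta(T)$. For every path $u$ from $s$ and every $H\ge T$, Theorem 6.1 gives a policy $\pi$ with

$$V_\pi^N(s)\le N\big(\bar c+C\delta(T)\big)+CT,\qquad\text{for all }N.\tag{6.10}$$

If $\delta(m,T)>1$, every policy satisfies (6.10) once $C$ is large enough.

Let $g^-=\liminf_N V_*^N(s)/N$. Fix $T$, and take $u$ optimal for the horizon $T+H+1$. For a suitable large $H$, we have $\bar c\le g^-+\delta(T)$. Then (6.10) proves (a) with $g^-$ in place of $g(s)$. In particular,

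$$\limsup_N V_*^N(s)/N\le g^-+C\delta(T).$$

Letting $T\to\infty$ shows that the limit exists.

Next divide (6.10) by $N$ and let $N\to\infty$. Every path from $s$ satisfies

$$\sum_{j=T+1}^{T+H}c(u_j)\ge Hg(s)-CH\delta(T),\qquad\text{for }H\ge T.$$

For $N\ge3$, partition $\{2,\dots,N-1\}$ into intervals of this form, with $T=1,2,4,\dots$ and $T\le H\le3T$. Adding the inequalities proves (b).

For a boundary state, use the reduced program on $S_i$. Take $s^\circ\in\operatorname{ri}S_i$ reachable from $s$ in exactly $i$ stages. A path from $s$ becomes a path of the reduced program after its first $i$ stages are deleted. The starting state of $u'$ is a convex combination of two states reachable from $s$ in exactly $i$ stages, so it too is reachable in exactly $i$ stages. The first $i$ stages and an incomplete final group of $p$ stages affect total costs by $O(1)$. The preceding argument therefore applies, with different constants. ∎

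*Proof of Corollary 4.2.* When every state is steady, the faces $S_i$ increase. Thus the reduced program has $p=1$, and all its states are steady.

For any program whose states are all steady, $A\mathcal E$ spans $X$. Applying (3.2) to $\mathcal E$ gives $\Phi P_\omega=P_\omega$. Hence $\Omega=\{1\}$, $r=1$, and $\delta(T)=1/T$.

The first path in Theorem 6.1(b) is now constant, and we may choose the second to be constant. The policy in Theorem 4.1(a) is then an SSP. Letting $N\to\infty$ bounds its cost at the target. For the bounded range of $T$ in which $\delta(m,T)>1$, simply stay at $s$. ∎

## 7. PROGRAMS WITH LARGE TRANSIENT COSTS

The following family combines two restrictions. A resource is efficient only when used at the right phase, and using it causes vibrations that require costly capacity.

**EXAMPLE 7.1.** Fix $d\ge0$, $r\ge1$, and multiplicatively independent numbers $\xi_1,\dots,\xi_d$ of modulus one. Put $\xi_0=1$. A state is a pair $(\mu,\sigma)$, where

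$$\sigma=(z_0,z_1,\dots,z_d,x_1,\dots,x_r,y)\in\mathbb R\times\mathbb C^d\times\mathbb R^r\times\mathbb R.$$

Let $\|\sigma\|$ be the largest absolute value of a real coordinate, and let

$$S=\{(\mu,\sigma):2\|\sigma\|\le\mu\le5\}.$$

An action is a triple $(a,\beta,b)$ with $a\ge0$ and $\|b\|\le\beta$. Set $\mu'=\mu-\beta$. To obtain $\sigma'$, make the substitutions

$$z_j\mapsto\xi_j(z_j-a),\qquad x_i\mapsto x_{i+1}-x_i,\qquad y\mapsto y,$$

where $x_{r+1}=a$, and then add the vector $b$. The action is feasible if $(\mu',\sigma')\in S$ and $|x'_i|\le y'$ for $1\le i\le r$. The cost is

$$c=|\mu-4|+\|\sigma\|.$$

The initial state $s$ has $\mu=4$, all $z_j=1$, all $x_i=0$, and $y=0$. It is interior to $S$.

This is a polyhedral program: from any state, one can take $a=0$ and reset $\sigma$ to zero with $\beta\le2\|\sigma\|\le\mu$.

A steady pair has $\beta=0$, hence $b=0$ and $a=0$. The face $a=\beta=0$ contains in its relative interior the steady pair with $\mu=4$, $y=1$, and all other coordinates zero. So this face generates $F$, and its dynamics are invertible and uncontrolled. Their eigenvalues $1$ and $\xi_j^{\pm1}$ are semisimple, and there is one Jordan block of size $r$ at $-1$. Thus $d$ and $r$ are the invariants of Section 3.

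The state $s^*=(4,0)$ is the unique steady state of least cost. It gives a Lagrangian saddle-point with multiplier zero.

**THEOREM 7.1.** *In Example 7.1, the following hold.*

(a) *The state $s^*$ is a limit of steady states accessible from $s$, and $g(s)=0$. Every policy has infinite opportunity cost at $s$.*

(b) *If $m\ge1$ and $\lambda=\xi^k$ with $\max_j|k_j|\le m$, then*

$$V_*^N(s)\ge C^{-1}\min\big\{N/m^2,\ \sqrt N\,|\lambda+1|^{-r/2}\big\}.\tag{7.1}$$

*Proof.* (a) Apply Lemma 3.1 to the group generated by $\xi_1,\dots,\xi_d$, which does not contain $-1$. Take $a_0=0$ and $a_t=h_t/T$ for $1\le t\le T$. Below, $O_m$ allows the implied constant to depend on $m$.

Since no frequency equals $-1$, the equations for $x$ with input $h_t/T$ have a trigonometric polynomial solution of size $O_m(1/T)$. At stage zero, use $b$ to put $x$ on that solution and to install enough capacity $y$. This needs $\beta=O_m(1/T)$. During the next $T$ stages, take $\beta=0$. Then

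$$\xi_j^{-t}z_{j,t}=1-\frac{t-1}{T}\hat h_{\xi_j}+O_m(1/T),\qquad\text{for }1\le t\le T+1.$$

For large $T$, these states are feasible. Now reset $\sigma$ to zero and stay there. The total amount of $\beta$ used is $O(m^{-2})+O_m(1/T)$, which can be made arbitrarily small. This proves the first assertion.

If a policy ever uses $\beta>0$, it pays at least that amount in every later stage. If it never does, then $y=0$, $x=0$, $a=0$, and $z_0=1$ throughout. In both cases its cost grows linearly, whereas $V_*^N(s)=o(N)$.

(b) Follow an optimal $N$-stage path. Put $V=V_*^N(s)$ and $\varepsilon=V/N$. We may assume $\varepsilon<1/2$. Some stage $T'<N$ costs at most $\varepsilon$. Hence

$$\sum_{t<T'}\beta_t\le\varepsilon,\qquad \|\sigma_{T'}\|\le\varepsilon,\qquad |x_{i,t}|\le y_t\le\varepsilon\quad(i\le r,\ t\le T').\tag{7.2}$$

The equations for $z_j$ give $\sum_{t<T'}a_t\xi_j^{-t}=1+O(\varepsilon)$ for $0\le j\le d$. Subtract each from the case $j=0$ and take real parts, to get

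$$\sum_{t<T'}a_t|\xi_j^t-1|^2\le C\varepsilon.$$

Since $|\lambda^t-1|\le m\sum_j|\xi_j^t-1|$, we obtain

$$\sum_{t<T'}a_t(1-\operatorname{Re}\lambda^t)\le Cm^2\varepsilon.\tag{7.3}$$

Let $T\le T'$ be the first stage with $z_0\le1/2$. Then $T\le2V$ and $\sum_{t<T}a_t\ge1/2-\varepsilon$. The terms of (7.3) are nonnegative, so

$$\Big|\sum_{t<T}a_t\lambda^{-t}\Big|\ge\frac12-Cm^2\varepsilon.\tag{7.4}$$

Put $\hat x_i=\sum_{t<T}\lambda^{-t}x_{i,t}$. The equations for $x$ and (7.2) give

$$|\hat x_1|\le T\varepsilon,\qquad \hat x_{i+1}=(\lambda+1)\hat x_i+O(\varepsilon)\quad(1\le i\le r).$$

The sum in (7.4) is $\hat x_{r+1}$. Therefore

$$\frac12\le Cm^2\frac VN+2|\lambda+1|^r\frac{V^2}{N}.$$

One of the two terms on the right is at least $1/4$, which proves (7.1). ∎

**COROLLARY 7.1.** *In Example 7.1, where $R_N=V_*^N(s)$, the following hold.*

(a) *If $d=0$, then $R_N\ge C^{-1}\sqrt N$.*

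(b) *If $d\ge1$ and the frequencies are typical, then*

$$R_N=N^{(rd+2)/(rd+4)+o(1)}.$$

(c) *For $d=1$ and $\xi_1=(3+4i)/5$, the program has rational coefficients, and $R_N\ge C^{-1}N^{(r+2)/(r+4)}$ for infinitely many $N$.*

(d) *Given positive numbers $\varepsilon_N\to0$, one can take $d=r=1$ and choose $\xi_1$ so that $R_N\ge\varepsilon_NN$ for infinitely many $N$.*

*Proof.* For (a), take $\lambda=1$ and $m=1$ in (7.1).

For (b), we use the transference theorem [5, Chap. V] in the following form. If the frequencies have type $\tau$, every point of the unit circle lies within $O(m^{-d/(1+\tau-d)})$ of some $\xi^k$ with $\max_j|k_j|\le m$. Apply this to the point $-1$, with $m=\lceil N^{1/(rd+4)}\rceil$, and let $\tau\downarrow d$. Then (7.1) gives the lower bound. Corollary 4.1(c) gives the upper bound.

For (c), the number $\xi_1$ is not an algebraic integer, so it is not a root of unity. For irrational $\vartheta$, there are infinitely many positive integers $m$ with $\operatorname{dist}(m\vartheta-\tfrac12,\mathbb Z)<3/m$ [11, Theorem 440]. Thus $|\xi_1^m+1|\le C/m$ infinitely often. Take $N=m^{r+4}$ in (7.1).

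For (d), choose $N_m\ge m$ with $\varepsilon_{N_m}\le m^{-3}$. The points $\xi$ satisfying $|\xi^m+1|<1/N_m$ for infinitely many $m$ form a dense $G_\delta$ subset of the circle. Choose $\xi_1$ in this set and not a root of unity. For those $m$, (7.1) gives $R_{N_m}\ge C^{-1}N_m/m^2$, which eventually exceeds $\varepsilon_{N_m}N_m$. ∎

*Remark 7.1.* The gap for $d=0$ and $r\ge2$ comes entirely from the estimate of the last term in (6.9). We do not know whether the exponent $2/3$ can be lowered to $1/2$ in that case.
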